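# Multi-access Distributed Computing with Bounded Access Degree and Almost Linearly Many Reducer Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Multi-access Distributed Computing (MADC), $\Lambda$ mapper nodes serve $K$ reducer nodes, and the communication load $L$ measures the bits broadcast among the reducer nodes. We take computation load one, with the files divided equally among the mapper nodes, and design the topology together with the code. The Combinatorial Topology achieves $L\le 1/g$ with $g$ links per reducer node, but it has $\binom{\Lambda}{g}$ reducer nodes. We prove that, for every $g\ge2$ and $0<\epsilon\le1$, the same load is achievable with any $K\ge\Lambda^{1+\epsilon}$ and with a number of links per reducer node that does not depend on $\Lambda$. For fixed $\epsilon$ this number is $g^{O(\log\log g)}$. For $K=\Lambda$, we prove that $2^{O(\sqrt{\log g\log\Lambda})}$ links suffice. The schemes use only XOR operations, but they are not described by Map-Reduce Arrays (MRAs). We also prove that an MRA scheme with a bounded number of links per reducer node needs $\Omega(\Lambda^g)$ reducer nodes to reach load $1/g$, for integer $g\ge 2$. Hence the optimal exponent of the number of reducer nodes is exactly $g$ for MRA schemes and exactly $1$ for general schemes. The results are asymptotic, and the constants are large.

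**Index Terms.** Distributed computing, Map-Reduce framework, Map-Reduce Array, index coding.

## I. Introduction

A Map-Reduce computation [1] first turns input files into intermediate values (IVs), then shuffles the IVs, and finally combines them into outputs. Coded Distributed Computing (CDC) [2] lowers the cost of the shuffle by a factor $r$ when each file is mapped $r$ times. Many CDC schemes are described by Placement Delivery Arrays (PDAs), which were introduced for coded caching [3].

Brunero and Elia [4] separated the mapper nodes from the reducer nodes and connected each reducer node to $\alpha$ mapper nodes. In their Combinatorial Topology (CT), every set of $\alpha$ mapper nodes has its own reducer node. This gives a coding gain of $\alpha$ even when no file is replicated, but it takes $\binom{\Lambda}{\alpha}$ reducer nodes.

Sasi, Günlü and Rajan [5] identified this number as a main limitation of the model. They introduced Map-Reduce Graphs (MRGs) and Map-Reduce Arrays (MRAs) in order to find smaller topologies. Their Nearest Neighbor Connect-MRG (NNC-MRG) has only $\Lambda$ reducer nodes, but its load tends to one when $\alpha r=o(\Lambda)$. The design-based schemes of Sasi and Günlü [6] keep a gain $g$, but for bounded $\alpha$ they still have $\Theta(\Lambda^g)$ reducer nodes. This leaves the following question.

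*With no file replication and a bounded number of links per reducer node, how many reducer nodes does a coding gain of $g$ require?*

We determine the exponent of this number. Our contributions are listed below. The MADC results are for computation load one with equally loaded mapper nodes.

- For every $g\ge2$ and $0<\epsilon\le 1$, we construct MRGs with $\lceil\Lambda^{1+\epsilon}\rceil$ reducer nodes and load at most $1/g$. Their access degree depends only on $g$ and $\epsilon$ (Theorem 3(a)). No exponent below one is possible at bounded degree.
- For $K=\Lambda$, we obtain load at most $1/g$ with access degree $2^{O(\sqrt{\log g\log\Lambda})}$ (Theorem 3(b)).
- We show that MRA schemes cannot do either. If $K\alpha^3=o(\Lambda^2)$, every MRA scheme has load at least $1-o(1)$. At bounded degree, the number of reducer nodes in the CT has the best possible order among MRA schemes (Theorem 4).
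- For the original CDC model with $K$ nodes, we show that $\lceil K^{1+\epsilon}\rceil$ files suffice for load $1/g$, at a computation load that depends only on $g$ and $\epsilon$ (Corollary 1).

The main new step is a lifting theorem (Theorem 2). In an MRA scheme, a reducer node cancels an interfering IV by reading it from a mapper node. We show that the interfering IVs can be organized into smaller shuffle problems and delivered by a second code. Each lifting step roughly squares the ratio $\log K/\log\Lambda$ seen by the inner problem. After a bounded number of steps, the ratio is large enough for an algebraic code (Theorem 1) to finish the task.

*Related work.* Ruzsa–Szemerédi graphs give PDAs with as many rows as columns and a large gain [7], [8]. In our setting their access degree is a fixed power of $\Lambda$. The case $K=\Lambda$, $j=2$ of Theorem 4 is essentially a lower bound from [7]. For clique-cover delivery with random cache placement, a file size exponential in the gain was shown to be necessary in [9].

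Our codes are linear index codes [10], and we distribute them among the reducer nodes by the argument of Porter and Wootters [11]. Theorem 1 adapts known ideas. It uses a Frankl–Wilson type matrix [12], the rank bound of Croot, Lev and Pach [13], and the contrast between two characteristics that Lubetzky and Stav [14] used in index coding. Deriving addresses from vectors over a second ring is the idea behind matching vector codes [15]. The set systems in Theorem 2 are designs in the sense of Nisan and Wigderson [16].

Matching vector codes have been used to build multicast networks with a coding advantage [17], and low-rank errors appear in recent work on undirected multiple unicast [18]. Those works treat multi-hop networks with selected demands. Here every mapper node has data for every reducer node.

A shuffle is a matrix transposition, and our codes write it as the sum of a block-sparse map and a low-rank map, in the sense of Mittal and Raz [19]. The non-rigidity arguments of [20], [21] can be adapted to give a version of Theorem 3(b) with an additional factor $\log\log\Lambda$ in the exponent. We know of no earlier construction that gives the bounded degree of Theorem 3(a).

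*Organization of this paper:* Section II gives the model and the known schemes. Section III defines Map-Reduce codes, and Section IV gives two constructions. Section V contains the main theorem, and Section VI compares it with MRA schemes. The longer proofs are in the appendices.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $\oplus$ for XOR. The symbol $\log$ denotes the base-two logarithm. For a word $Z$ and a set $\mathcal S$ of positions, $Z_{\mathcal S}$ is the subword at those positions, in increasing order. The complement of $\mathcal S$ is $\bar{\mathcal S}$.

## II. Problem Definition

We use the model of [4], [5] with computation load $r=1$. There are $N=\eta_1\Lambda$ files and $Q=\eta_2K$ output functions. Each pair of a file and a function has an IV of $t$ bits, and a scheme must work for all values of the IVs.

1. **Map Phase:** Mapper node $f$ stores a batch $B_f$ of $\eta_1$ files and computes all their IVs. The $\Lambda$ batches are disjoint.
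2. **Shuffle Phase:** Reducer node $k$ is linked to a set $\Gamma(k)$ of mapper nodes and can read all their IVs. It broadcasts $l_k$ bits, computed from these IVs, to the other reducer nodes.
3. **Reduce Phase:** Reducer node $k$ is assigned $\eta_2$ functions, and the assignments are disjoint. It must recover all the IVs of these functions.

The links specify the MRG. Let $U_{k,f}$ be the concatenation of the $\eta_1\eta_2t$ IV bits that come from $B_f$ and belong to the functions of reducer node $k$. Thus reducer node $k$ wants $U_{k,f}$ for every $f$, and it knows $U_{k',f}$ for every $k'$ and every $f\in\Gamma(k)$.

**Definition 1.** The *access degree* is $\max_k|\Gamma(k)|$. The *communication load* is
$$L=\frac{\sum_k l_k}{QNt}.$$

As in [5], $L$ does not count traffic on the mapper-to-reducer links. Each such link carries at most a fraction $1/\Lambda$ of all IV bits.

### A. MRA Schemes

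An MRA [5] is an array of stars and integers in which each integer occurs at least twice. Two cells holding the same integer must lie in different rows and different columns, and the other two corners of the rectangle they span must be stars.

**Definition 2.** An *MRA scheme* is given by an MRA whose rows are divided equally among the $\Lambda$ mapper nodes and whose columns are divided equally among the $K$ reducer nodes. A cell may hold a star only if its mapper node and reducer node are linked. If integer $s$ occurs $g_s$ times, the load of the scheme [5, Theorem 1] is
$$L=\frac{1}{\text{number of cells}}\sum_s\frac{g_s}{g_s-1}.\tag{1}$$

Allowing several columns per reducer node includes the schemes of [6]. For $r=1$, the CT scheme of [4] is an MRA scheme with
$$K=\binom{\Lambda}{\alpha},\qquad L=\frac{1-\alpha/\Lambda}{\alpha}.\tag{2}$$

### B. A Cut-Set Bound

The following elementary bound applies to all schemes, linear or not.

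**Proposition 1.** *Every scheme with access degree at most $\alpha$ satisfies $K\ge\Lambda/\alpha$ and $L\ge(1-\alpha/\Lambda)/\alpha$.*

*Proof.* Every mapper node needs a link, so $K\alpha\ge\Lambda$. Let mapper node $f$ have $d_f$ links, and fix the IVs of all other mapper nodes. The $K-d_f$ reducer nodes not linked to $f$ then have fixed inputs and fixed transmissions. They must recover their symbols $U_{k,f}$ from the transmissions of the nodes linked to $f$. Hence
$$\sum_{k:\,f\in\Gamma(k)}l_k\ge(K-d_f)\eta_1\eta_2t.$$
Summing over $f$ gives $\alpha\sum_kl_k\ge K(\Lambda-\alpha)\eta_1\eta_2t$. ∎

## III. Map-Reduce Codes

We now regard the $U_{k,f}$ as formal variables and consider linear forms in them over $\mathbb F_2$. A form is evaluated by bitwise XOR. Let $\mathcal V_k$ be the span of all $U_{k',f}$ with $f\in\Gamma(k)$. These are the forms that reducer node $k$ can evaluate by itself.

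**Definition 3 (Map-Reduce Code).** A $(K,\Lambda,\alpha,c)$ *code* consists of link sets $\Gamma(k)$ and a space $\mathcal C$ of linear forms such that

- *D1:* $|\Gamma(k)|\le\alpha$ for all $k$;
- *D2:* $\dim\mathcal C\le cK\Lambda$;
- *D3:* $U_{k,f}\in\mathcal C+\mathcal V_k$ for all $k$ and $f$.

We call $c$ the *cost* of the code.

**Example 1.** Take an MRA with $\Lambda$ rows, $K$ columns and $S$ integers. For each integer, add the variables of the cells that hold it. These sums span a code of cost $S/(K\Lambda)$. At the other extreme, linking every pair of nodes gives a $(K,\Lambda,\Lambda,0)$ code.

Definition 3 does not say who transmits. The next lemma, which follows [11, Theorem 4], shows that arranging this costs at most a factor of two.

**Lemma 1.** *A $(K,\Lambda,\alpha,c)$ code in which every mapper node has a link gives a scheme on the same MRG with $L\le2c$.*

*Proof.* By D3, write
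$$U_{k,f}=C_{k,f}+V_{k,f},\qquad C_{k,f}\in\mathcal C,\quad V_{k,f}\in\mathcal V_k.\tag{3}$$
Choose a set $I$ of pairs such that $\{C_{k,f}:(k,f)\in I\}$ is a basis of the span of all the $C_{k,f}$. Then $|I|\le cK\Lambda$. For each $(k,f)\in I$, reducer node $k$ broadcasts $V_{k,f}$, and some reducer node linked to $f$ broadcasts $U_{k,f}$. Every reducer node can then evaluate every $C_{k,f}$ and decode by (3). The number of symbols sent is $2|I|$. ∎

**Lemma 2.** *Suppose that a $(K_0,\Lambda_0,\alpha,c)$ code exists, and let $K\ge K_0$ and $\Lambda\ge\Lambda_0$. Then a $(K,\Lambda,\alpha\lceil\Lambda/\Lambda_0\rceil,4c)$ code exists. If $K_0\mid K$ and $\Lambda_0\mid\Lambda$, the cost $4c$ can be replaced by $c$.*

*Proof.* Take $a=\lceil K/K_0\rceil$ copies of the reducer nodes and $b=\lceil\Lambda/\Lambda_0\rceil$ copies of the mapper nodes. Link each copy of $k$ to all copies of $\Gamma(k)$. Use one copy of $\mathcal C$ for each of the $ab$ pairs of copies. This gives an $(aK_0,b\Lambda_0,b\alpha,c)$ code.

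Now delete the surplus nodes and set their variables to zero. This preserves D3 and does not increase $\dim\mathcal C$. Finally, $aK_0\le2K$ and $b\Lambda_0\le2\Lambda$. In the divisible case nothing is deleted. ∎

## IV. Topologies from Map-Reduce Codes

In both constructions of this section, a mapper node is addressed by a ternary word. A reducer node is addressed by a label from a fixed set together with a ternary word. The data remain binary.

### A. Two-Field Codes

**Theorem 1.** *Let $h\ge4$ be a power of two and let $x\ge0$ be an integer. There is a $\big(2^{h-1}3^{(h-1)x},\,3^x,\,2^{h-1},\,c_h\big)$ code, where*
$$c_h=2^{2-h}\sum_{l\le(h-2)/4}\binom{h-1}{l}\le2^{1-(h-1)/6}.$$

The proof is in Appendix A. Here $K=O(\Lambda^{h-1})$ for fixed $h$, the degree is independent of $\Lambda$, and the cost is exponentially small in $h$.

**Example 2.** Let $h=32$. Then $K=2^{31}\Lambda^{31}$ and $c_h=3572224/2^{30}$. Every mapper node of the construction has a link, so Lemma 1 gives $L<1/150$. The CT with $\Theta(\Lambda^{31})$ reducer nodes has load tending to $1/31$.

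### B. Lifting

Fix an integer $\delta\ge0$. It will be the difference between the lengths of the reducer words and the mapper words. Put
$$\mu(X)=\frac{X^2}{2X+\delta}\quad(X>0),\qquad\mu(0)=0.$$

**Definition 4.** Property $\mathsf P(X,\tau,\alpha,c)$ holds if a $(\tau3^{x+\delta},3^x,\alpha,c)$ code exists for every integer $x$ with $0\le x\le X$.

**Theorem 2.** *Let $X\ge0$, let $m\ge2$ be an integer, and put $X'=\big(\sqrt{\mu(X)}+\sqrt{2\ln m}\big)^2$. Then*
$$\mathsf P(X',\tau,\alpha,c)\ \Longrightarrow\ \mathsf P\Big(X,\ m\tau,\ m\alpha,\ \frac1m+mc\Big).$$

The proof is in Appendix B. The next example shows its mechanism.

**Example 3.** Take $\delta=0$, two-digit addresses and $m=3$. For each word $z_1z_2z_3z_4$, form the sum
$$U_{(1,z_3z_4),\,z_1z_2}\oplus U_{(2,z_2z_4),\,z_1z_3}\oplus U_{(3,z_1z_4),\,z_2z_3}.$$
Every variable occurs in exactly one such sum. Reducer node $(1,z_3z_4)$ wants the first term, so it must cancel the other two.

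Fix $z_2$ and $z_3$. The second terms then form a table indexed by $(z_1,z_4)$. Mapper node $z_1z_3$ holds the entries with a given $z_1$, and reducer node $(1,z_3z_4)$ needs the entries with a given $z_4$. This is a shuffle problem with one-digit addresses, and any code for that size solves it. The links it uses do not depend on $z_2$, so the same links serve every value of $z_2$. The third terms are treated in the same way.

**Remark 1.** For $\delta,X>0$,
$$1+\frac{\delta}{\mu(X)}=\Big(1+\frac\delta X\Big)^2.\tag{4}$$
Up to lower-order terms, lifting therefore squares the ratio of the two address lengths. It also requires the inner cost to be about the square of the outer cost. Theorem 1 needs a ratio that is only *logarithmic* in the reciprocal of the cost. For this reason a number of lifting steps independent of $\Lambda$ is enough.

## V. MRGs with Few Reducer Nodes

**Theorem 3.** *Let $K\ge\Lambda\ge2$ be integers, let $g\ge2$, and put $\gamma=\lceil\log g\rceil+6$. There is an MRG with computation load one and an XOR shuffling scheme with*
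$$L\le1/g,$$
*in which each reducer node has at most $\alpha$ links and each mapper node has at most $\alpha K/\Lambda$ links. We may take $\alpha$ as follows.*

*(a) If $K\ge\Lambda^{1+\epsilon}$ with $0<\epsilon\le1$, then*
$$\alpha=\omega^{600\,\omega},\qquad\omega=\gamma/\epsilon.$$

*(b) For every $K\ge\Lambda$,*
$$\alpha=2^{122\sqrt{\gamma\log\Lambda}}.$$

*The scheme works for all positive integers $\eta_1,\eta_2,t$. In particular, it works with $N=\Lambda$ files and $Q=K$ functions.*

The proof is in Appendix C. The constants have not been optimized.

**Remark 2.** For fixed $\epsilon$, part (a) gives $\alpha=g^{O(\log\log g)}$ as $g\to\infty$, uniformly in $\Lambda$. Proposition 1 requires $\alpha\ge g(1-o(1))$ as $\Lambda\to\infty$. Part (b) gives a vanishing load with $K=\Lambda$ and $\alpha=\Lambda^{o(1)}$. For each fixed $a\in(0,1)$, it also gives load $\Lambda^{-\Omega(a^2)}$ with $\alpha\le\Lambda^a$ as $\Lambda\to\infty$.

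In the CDC model of [2], each of $K$ nodes maps a subset of the $N$ files and reduces $Q/K$ functions. The scheme of [2] has a gain of $r$ and uses $\binom Kr$ files. Exchanging the two sides of our MRGs gives the following result, which is proved in Appendix D.

**Corollary 1.** *Let $g\ge2$, $0<\epsilon\le1$, and let $\alpha$ be as in Theorem 3(a). For all $K\ge2$, $N\ge K^{1+\epsilon}$ and $K\mid Q$, there is a CDC scheme with $L\le1/g$. Each file is mapped by at most $\alpha$ nodes, and each node maps at most $\alpha N/K$ files.*

## VI. Comparison with MRA Schemes

**Theorem 4.** *For every integer $j\ge2$, every MRA scheme with access degree at most $\alpha$ satisfies*
$$L\ge\frac1{j-1}\left(1-\frac\alpha\Lambda-\frac{K^{1/j}\alpha^{(j+1)/2}}{\Lambda}\right).\tag{5}$$

The proof is in Appendix E. Taking $j=2$ shows that $L\ge1-o(1)$ whenever $K\alpha^3=o(\Lambda^2)$. Thus, for fixed $g$, fixed $\epsilon<1$ and $\Lambda\to\infty$, MRA schemes have asymptotically no gain at the parameters $K=\lceil\Lambda^{1+\epsilon}\rceil$ of Theorem 3(a). The same holds at the parameters $K=\Lambda$ of Theorem 3(b).

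For an integer $g\ge2$, let $\kappa^*(g)$ be the infimum of the numbers $\kappa$ with the following property: for some fixed $\alpha$ and all large $\Lambda$, there is a scheme with access degree at most $\alpha$, with $K\le\Lambda^\kappa$, and with $L\le1/g$. Define $\kappa_{\rm MRA}(g)$ in the same way using only MRA schemes.

**Corollary 2.** *For every integer $g\ge2$,*
$$\kappa^*(g)=1\qquad\text{and}\qquad\kappa_{\rm MRA}(g)=g.$$

*Proof.* Theorem 3(a) and Proposition 1 give the first equality. Equation (2) gives $\kappa_{\rm MRA}(g)\le g$. Conversely, suppose that an MRA scheme has $L\le1/g$. Then (5) with $j=g$ gives
$$K^{1/g}\alpha^{(g+1)/2}\ge\Lambda/g-\alpha.$$
For fixed $\alpha$ this means $K=\Omega(\Lambda^g)$. ∎

**Table I.** Comparison for $r=1$, fixed $g$ and $\epsilon<1$, and $\Lambda\to\infty$.

| Scheme | Reducer nodes $K$ | Access degree | Load $L$ |
|---|---|---|---|
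| CT [4] | $\binom\Lambda g$ | $g$ | $<1/g$ |
| Designs [6], when they exist | $\binom\Lambda g/\binom\alpha g$ | $\alpha$ | $<1/g$ |
| NNC-MRG [5] | $\Lambda$ | $o(\Lambda)$ | $1-o(1)$ |
| Any MRA scheme | $O(\Lambda^{1+\epsilon})$ | $o(\Lambda^{(1-\epsilon)/3})$ | $\ge1-o(1)$ |
| Theorem 3(a) | $\lceil\Lambda^{1+\epsilon}\rceil$ | independent of $\Lambda$ | $\le1/g$ |
| Theorem 3(b) | $\Lambda$ | $2^{O(\sqrt{\log g\log\Lambda})}$ | $\le1/g$ |

## VII. Conclusion

At computation load one and bounded access degree, every fixed coding gain is achievable with $\Lambda^{1+\epsilon}$ reducer nodes. MRA schemes need $\Omega(\Lambda^g)$ reducer nodes for a gain $g$. The growth of this exponent with the gain is therefore a feature of array-based schemes and not of the MADC model.

Two questions remain. The first is whether the degree in Theorem 3(a) can be made polynomial in $g$. The second is whether a bounded degree suffices when $K=O(\Lambda)$. Constructions with small constants would also be needed for systems of practical size.

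## Appendix A. Proof of Theorem 1

Put $p=h/2$, $s=h-1=2p-1$ and $n=2^s$. The labels are the words $i\in\{0,1\}^s$, and $d(i,j)$ denotes Hamming distance.

### A. A Binary Matrix of Low Rank

Define an $n\times n$ matrix $M$ over $\mathbb F_2$ by setting $M_{ij}=1$ if and only if $d(i,j)\in\{0,p\}$.

Since $p$ is a power of two, Lucas' theorem shows that $\binom{d+p-1}{p-1}$ is odd exactly when $p\mid d$. As $0\le d(i,j)<2p$, Vandermonde's identity gives
$$M_{ij}\equiv\sum_{l=0}^{p-1}\binom{p-1}{p-1-l}\binom{d(i,j)}{l}\pmod2.$$
Modulo two, $\binom{d(i,j)}l$ is the elementary symmetric polynomial of degree $l$ in $i_1+j_1,\dots,i_s+j_s$. Hence $M_{ij}$ is a multilinear polynomial in $(i,j)$ of total degree at most $p-1$.

Each monomial has degree at most $(p-1)/2$ in $i$ or degree at most $(p-1)/2$ in $j$. As in [13], group the monomials by this low-degree factor. Each group is a matrix of rank at most one, so
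$$\operatorname{rank}M\le2\sum_{l\le(p-1)/2}\binom sl=c_hn.$$
Since $(p-1)/2\le s/4$, Hoeffding's inequality [22] gives $c_h\le2e^{-s/8}\le2^{1-s/6}$.

### B. Ternary Addresses

Define column vectors in $\mathbb F_3^h$ by
$$a_i=\Big(\sum_li_l-p,\ 1-2i_1,\ \dots,\ 1-2i_s\Big)^{\mathsf T},\qquad b_j=(1,j_1,\dots,j_s)^{\mathsf T}.$$
Then $a_i^{\mathsf T}b_j=d(i,j)-p$ in $\mathbb F_3$. In particular, $a_i^{\mathsf T}b_i\ne0$, and $a_i^{\mathsf T}b_j=0$ whenever $j\ne i$ and $M_{ij}=1$.

Let $A_i$ be an $(h-1)\times h$ matrix whose rows form a basis of $a_i^\perp$. The rows of $A_i$ together with $b_i^{\mathsf T}$ form a basis of $\mathbb F_3^h$. For $j\ne i$ with $M_{ij}=1$, there is a nonzero row vector $e_{ij}$ with $b_j^{\mathsf T}=e_{ij}A_i$.

The mapper nodes are the row vectors in $\mathbb F_3^x$. The reducer nodes are the pairs $(i,Y)$ with $Y\in\mathbb F_3^{(h-1)\times x}$. Set
$$\Gamma(i,Y)=\{e_{ij}Y:\ j\ne i,\ M_{ij}=1\}.$$
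This set has fewer than $n$ elements.

### C. The Code

For $Z\in\mathbb F_3^{h\times x}$, put
$$U_j(Z)=U_{(j,A_jZ),\,b_j^{\mathsf T}Z}.$$
The map $Z\mapsto(A_jZ,b_j^{\mathsf T}Z)$ is a bijection. Therefore the $n3^{hx}$ variables $U_j(Z)$ list each variable exactly once.

Let $\mathcal C$ be spanned by the forms $\sum_jM_{ij}U_j(Z)$, over all $i$ and $Z$. For each $Z$, these forms span a space of dimension $\operatorname{rank}M$. Thus D2 holds with cost $c_h$.

Consider the variable $U_i(Z)$, which is wanted by $k=(i,A_iZ)$. It appears in $\sum_jM_{ij}U_j(Z)$. Every other term of this sum is held by the mapper node $b_j^{\mathsf T}Z=e_{ij}A_iZ$, which lies in $\Gamma(k)$. This proves D3. ∎

## Appendix B. Proof of Theorem 2

Fix an integer $0\le x\le X$.

### A. Sets with Small Intersections

We claim that there are sets $\mathcal S_1,\dots,\mathcal S_m\subseteq[2x+\delta]$, not necessarily distinct, such that
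$$|\mathcal S_i|=x,\qquad|\mathcal S_i\cap\mathcal S_j|\le X'\quad(i\ne j).\tag{6}$$
This is clear if $x=0$. Otherwise, choose the sets independently and uniformly. The size $R$ of an intersection is hypergeometric with mean $\mu(x)\le\bar\mu:=\mu(X)$.

By [22, Theorem 4], the expectation of a continuous convex function of a hypergeometric variable is at most its expectation for the corresponding binomial variable. Hence $\mathbb E e^{\theta R}\le\exp(\bar\mu(e^\theta-1))$ for $\theta\ge0$. Take $e^\theta=X'/\bar\mu$ and use $\ln(X'/\bar\mu)\ge2(1-\sqrt{\bar\mu/X'})$. Markov's inequality gives
$$\Pr[R\ge X']\le\exp\Big(X'-\bar\mu-X'\ln\frac{X'}{\bar\mu}\Big)\le\exp\Big(-\big(\sqrt{X'}-\sqrt{\bar\mu}\big)^2\Big)=m^{-2}.$$
A union bound over the $\binom m2$ pairs proves the claim.

### B. Outer Sums

The mapper nodes are the words in $\mathbb F_3^x$. The reducer nodes are the triples in $[m]\times[\tau]\times\mathbb F_3^{x+\delta}$. For $i\in[m]$, $\sigma\in[\tau]$ and $Z\in\mathbb F_3^{2x+\delta}$, put
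$$U_i(\sigma,Z)=U_{(i,\sigma,Z_{\bar{\mathcal S}_i}),\ Z_{\mathcal S_i}}.$$
These list each of the $m\tau3^{2x+\delta}$ variables exactly once. Place in $\mathcal C$ the $\tau3^{2x+\delta}$ sums
$$\sum_{i=1}^mU_i(\sigma,Z).\tag{7}$$

### C. Inner Codes

Fix an ordered pair $i\ne j$, and let $x'=|\mathcal S_i\cap\mathcal S_j|$. Split a word $Z$ into four subwords as follows.

| Subword | Positions | Length |
|---|---|---|
| $z_1$ | $\mathcal S_i\cap\mathcal S_j$ | $x'$ |
| $z_2$ | $\mathcal S_j\setminus\mathcal S_i$ | $x-x'$ |
| $z_3$ | $\mathcal S_i\setminus\mathcal S_j$ | $x-x'$ |
| $z_4$ | all remaining positions | $x'+\delta$ |

The word $Z_{\bar{\mathcal S}_i}$ consists of $z_2$ and $z_4$. The word $Z_{\mathcal S_j}$ consists of $z_1$ and $z_2$, and we denote it by $\langle z_1,z_2\rangle$.

By (6) and the hypothesis, there is a $(\tau3^{x'+\delta},3^{x'},\alpha,c)$ code $(\Gamma',\mathcal C')$. Name its reducer nodes $(\sigma,z_4)$, its mapper nodes $z_1$, and its variables $U'_{(\sigma,z_4),z_1}$. We use this code in two ways.

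1. Link reducer node $(i,\sigma,Z_{\bar{\mathcal S}_i})$ to the mapper nodes
$$\{\langle y,z_2\rangle:\ y\in\Gamma'(\sigma,z_4)\}.\tag{8}$$
This set has at most $\alpha$ elements, and it depends only on $j$ and the address of the reducer node.

2. For each value of $(z_2,z_3)$, add to $\mathcal C$ the image of $\mathcal C'$ under the substitution
$$U'_{(\sigma,z_4),\,z_1}\ \longmapsto\ U_j\big(\sigma,(z_1,z_2,z_3,z_4)\big).\tag{9}$$

Carry out both steps for every ordered pair $i\ne j$. Each reducer node then has at most $(m-1)\alpha$ links.

### D. Decoding and Cost

Fix $i,\sigma,Z$, and let $k=(i,\sigma,Z_{\bar{\mathcal S}_i})$. Take $j\ne i$ and split $Z$ as above.

By D3 for the inner code, $U'_{(\sigma,z_4),z_1}$ is the sum of a form in $\mathcal C'$ and some variables $U'_{k',y}$ with $y\in\Gamma'(\sigma,z_4)$. Apply (9) with the subwords $z_2,z_3$ of $Z$. The form in $\mathcal C'$ is sent into $\mathcal C$. Each $U'_{k',y}$ is sent to a variable held by mapper node $\langle y,z_2\rangle$, which is linked to $k$ by (8). Therefore
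$$U_j(\sigma,Z)\in\mathcal C+\mathcal V_k\qquad\text{for all }j\ne i.$$
Together with (7), this gives $U_i(\sigma,Z)\in\mathcal C+\mathcal V_k$, which is D3.

Each ordered pair adds at most
$$3^{2(x-x')}\cdot c\,\tau3^{2x'+\delta}=c\,\tau3^{2x+\delta}$$
dimensions. Hence $\dim\mathcal C\le(1+m(m-1)c)\,\tau3^{2x+\delta}$, and the cost is at most $1/m+mc$. ∎

## Appendix C. Proof of Theorem 3

We first prove a version in which the number $\ell$ of lifting steps is a parameter.

**Lemma 3.** *Let $K,\Lambda,g,\gamma$ be as in Theorem 3. For an integer $\ell\ge0$, put $T=2^\ell$, $\beta=T\gamma$ and $\kappa=\log K/\log\Lambda$. Define*
$$\Delta=\begin{cases}1&\text{if }\kappa^T\ge25\beta,\\ \Lambda^{2/T}&\text{otherwise,}\end{cases}\qquad\qquad\alpha=2^{60\beta}\Delta.$$
*There is a $(K,\Lambda,\alpha,1/(2g))$ code in which every node has a link and every mapper node has at most $\alpha K/\Lambda$ links.*

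### A. Address Lengths

Note that $\beta\ge\gamma\ge7$. Put
$$x_0=\lfloor\log_3\Lambda\rfloor-9\beta-1,\qquad y_0=\lfloor\log_3K\rfloor-9\beta,\qquad\delta=y_0-x_0\ge1.$$
If $x_0\le0$, then $\Lambda<3^{9\beta+2}\le\alpha$, and linking every pair of nodes proves the lemma. So assume $x_0\ge1$. Since $\kappa\ge1$,
$$\kappa x_0\le\log_3K-(9\beta+1)\le y_0,\qquad\text{and hence}\qquad1+\delta/x_0\ge\kappa.\tag{10}$$

Let $m_i=2^{2^i\gamma-1}$ for $0\le i\le\ell$. Then $m_{i+1}=2m_i^2$, and $\Pi:=\prod_{i<\ell}m_i\le2^\beta$. Starting from $X_0=Y_0=x_0$, define
$$\sqrt{X_{i+1}}=\sqrt{\mu(X_i)}+\sqrt{2\ln m_i},\qquad Y_{i+1}=\mu(Y_i).$$
Since $\mu$ is increasing, $X_i\ge Y_i$.

The function $\psi(z)=\sqrt{\mu(z^2)}=z^2/\sqrt{2z^2+\delta}$ satisfies, for $z\ge0$,
$$0\le\psi'(z)=\frac{2z(z^2+\delta)}{(2z^2+\delta)^{3/2}}\le1.$$
The upper bound follows by comparing coefficients in $4z^2(z^2+\delta)^2$ and $(2z^2+\delta)^3$. By induction on $i$,
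$$\sqrt{X_\ell}-\sqrt{Y_\ell}\le\sum_{i<\ell}\sqrt{2\ln m_i}\le\frac{\sqrt{2\ln2}}{\sqrt2-1}\sqrt\beta\le3\sqrt\beta.$$
Consequently,
$$X_\ell\le2Y_\ell+18\beta.\tag{11}$$
The inequality $\mu(Y)\le Y/2$, together with (4) and (10), gives
$$Y_\ell\le\frac{x_0}{T},\qquad\qquad1+\frac\delta{Y_\ell}\ge\kappa^T.\tag{12}$$

### B. The Innermost Code

We claim that
$$\mathsf P\big(X_\ell,\ \tau,\ 2^{12\beta}3^{18\beta+1}\Delta,\ 2/m_\ell\big)\tag{13}$$
holds for some $\tau\le2^{12\beta}$. Note that $2/m_\ell=2^{2-\beta}$.

*Case 1: $\kappa^T<25\beta$.* Take $\tau=1$ and link every pair of nodes. The cost is zero. By (11) and (12), the degree is at most $3^{X_\ell}\le3^{18\beta}\Lambda^{2/T}$.

*Case 2: $\kappa^T\ge25\beta$.* Let $h$ be the power of two in $(6\beta,12\beta]$, and take $\tau=2^{h-1}$. By (12), $Y_\ell\le\delta/(24\beta)$. Thus (11) gives $X_\ell\le\delta/h+18\beta$.

For an integer $0\le x\le X_\ell$, put $\hat x=\min\{x,\lfloor\delta/h\rfloor\}$. Then
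$$x-\hat x\le18\beta+1,\qquad(h-1)\hat x\le x+\delta.$$
Apply Theorem 1 with $\hat x$, and then the divisible case of Lemma 2. This gives a $(\tau3^{x+\delta},3^x,\tau3^{18\beta+1},c_h)$ code. Since $h-1\ge6\beta$, we have $c_h\le2^{1-\beta}$. This proves (13).

### C. Lifting and Resizing

We have $1/m_i+m_i(2/m_{i+1})=2/m_i$. We may therefore apply Theorem 2 to (13) with $m=m_{\ell-1},\dots,m_0$ in turn. The result is a
$$\big(\tau\Pi\,3^{y_0},\ 3^{x_0},\ 2^{13\beta}3^{18\beta+1}\Delta,\ 2^{2-\gamma}\big)\ \text{code}.$$
Since $\tau\Pi\le2^{13\beta}\le3^{9\beta}$, this code has at most $K$ reducer nodes. Also, $3^{x_0}\le\Lambda<3^{x_0+9\beta+2}$. Lemma 2 now gives a $(K,\Lambda,\alpha_0,2^{4-\gamma})$ code, where
$$\alpha_0:=2^{57\beta}\Delta\ge2^{13\beta}3^{27\beta+3}\Delta.$$

### D. Balancing the Mapper Nodes

There are at most $\alpha_0K$ links. Hence at most $2^{-\gamma}\Lambda$ mapper nodes have more than $2^\gamma\alpha_0K/\Lambda$ links. Remove the links of these nodes and add all their variables to $\mathcal C$. This preserves D3 and adds at most $2^{-\gamma}$ to the cost.

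Next, number the nodes on each side from zero, and link each reducer node $k$ to mapper node $k\bmod\Lambda$. Since $K\ge\Lambda$, every node now has a link. Each reducer node has at most $\alpha_0+1\le\alpha$ links. Each mapper node has at most $(2^\gamma\alpha_0+2)K/\Lambda\le\alpha K/\Lambda$ links. The cost is at most $17\cdot2^{-\gamma}\le1/(2g)$. This proves Lemma 3. ∎

### E. Choice of the Number of Steps

By Lemma 1, the code of Lemma 3 gives a scheme with $L\le1/g$. It remains to choose $T$.

For part (a), let $T$ be the power of two with
$$5\epsilon^{-1}\log\omega\le T<10\epsilon^{-1}\log\omega.$$
Then $\beta<10\,\omega\log\omega$. Since $1+\epsilon\ge2^\epsilon$ and $\omega\ge7$,
$$\kappa^T\ge2^{\epsilon T}\ge\omega^5\ge250\,\omega\log\omega\ge25\beta.$$
Thus $\Delta=1$, and $2^{60\beta}\le\omega^{600\omega}$.

For part (b), first suppose $\gamma>\log\Lambda$. Then $\Lambda\le2^{\sqrt{\gamma\log\Lambda}}$, and we link every pair of nodes. Otherwise, let $T$ be the power of two with
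$$\sqrt{(\log\Lambda)/\gamma}\le T<2\sqrt{(\log\Lambda)/\gamma}.$$
Then $60\beta+(2/T)\log\Lambda\le122\sqrt{\gamma\log\Lambda}$. ∎

## Appendix D. Proof of Corollary 1

Take the code constructed for Theorem 3(a), with $N$ reducer nodes and $K$ mapper nodes. Its cost is at most $1/(2g)$, and every node has a link.

Let $G$ be the square matrix whose row $(k,f)$ is the coefficient vector of $C_{k,f}$ in (3). Then $\operatorname{rank}G\le NK/(2g)$. Moreover, $G=I+A$, where $I$ is the identity and the entry of $A$ in row $(k,f)$ and column $(k',f')$ is zero unless $f'\in\Gamma(k)$.

Row $(k',f')$ of $G^{\mathsf T}$ is therefore the unit vector at $(k',f')$ plus a vector supported on pairs $(k,f)$ in which $k$ is linked to $f'$. So the row space of $G^{\mathsf T}$ satisfies D3 when the roles of the two sides are exchanged. The links and the cost are unchanged.

Identify the $K$ former mapper nodes with the CDC nodes, and the $N$ former reducer nodes with the files. Let each node map the files to which it is linked. Lemma 1 gives $L\le1/g$. The bounds on the numbers of links in Theorem 3 give the two bounds on the file placement. ∎

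## Appendix E. Proof of Theorem 4

Let the array have $n$ cells. Call a cell *heavy* if it holds an integer that occurs at least $j+1$ times, and let $\theta n$ be the number of heavy cells. We show that
$$\theta\le K^{1/j}\alpha^{(j+1)/2}/\Lambda.\tag{14}$$

Assume $\theta>0$. Choose a heavy cell uniformly at random. Then choose, uniformly, an ordered list of $j$ further distinct cells holding the same integer. By symmetry, each of the $j+1$ chosen cells is uniform on the heavy cells. Let $k_i$ and $f_i$ be the reducer node and the mapper node of cell $i$, for $0\le i\le j$.

Each pair $(k,f)$ owns $n/(K\Lambda)$ cells. So $(k_i,f_i)$ takes each value with probability at most $1/(\theta K\Lambda)$. Since $H(k_i)\le\log K$,
$$H(f_i\mid k_i)\ge\log(\theta\Lambda).$$
For $l\ne i$, the MRA condition puts a star in the row of cell $l$ and the column of cell $i$. Hence $f_l\in\Gamma(k_i)$, and
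$$H(f_l\mid k_i)\le\log\alpha.$$
For $1\le i\le j$, these two bounds give
$$H(f_i\mid f_1,\dots,f_{i-1})\ge H(f_i\mid k_i)-\sum_{l=1}^{i-1}H(f_l\mid k_i)\ge\log(\theta\Lambda)-(i-1)\log\alpha.$$
Summing over $i$,
$$j\log(\theta\Lambda)-\binom j2\log\alpha\le H(f_1,\dots,f_j)\le H(k_0)+\sum_{l=1}^jH(f_l\mid k_0)\le\log K+j\log\alpha.$$
Rearranging gives (14).

At most $\alpha n/\Lambda$ cells hold stars. Thus at least $(1-\alpha/\Lambda-\theta)n$ cells hold an integer that occurs at most $j$ times. In (1), a cell holding $s$ contributes $1/(n(g_s-1))$, so each of these cells contributes at least $1/(n(j-1))$. Combining this with (14) proves (5). ∎
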